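# Proximal Point Algorithm on Null Recurrent Networks for Countable Families of Accretive Operators and Nonexpansive Mappings: Strong Convergence without Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a proximal point algorithm in which countably many accretive operators and nonexpansive mappings are distributed over a network. All nodes start at one point $u$. Each node takes a relaxed proximal step, and the results are averaged by a fixed irreducible stochastic matrix. There is no viscosity term, and no parameter depends on time. We assume that the space is uniformly convex with a uniformly Gâteaux differentiable norm, that a range condition holds, and that a common solution exists. Under a summability condition on the relaxation weights, which is automatic for finite families, the algorithm converges strongly to a solution for all such data if and only if the network is null recurrent. The limit is then the sunny nonexpansive retraction of $u$ onto the solution set. For the simple random walk on $\mathbb Z^d$ with weights $\frac12(1+|j|)^{-a}$, strong convergence to a solution is guaranteed exactly when $d\le2$ and $a>2$. For a single mapping, one null recurrent network gives the residual rate $O(\log^2n/n)$.

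**Keywords:** proximal point algorithm; accretive operator; nonexpansive mapping; infinite network; null recurrence.

**AMS Subject Classification:** 47H06; 47H09; 47J25; 60J10.

## 1 Introduction

Many problems of optimization and nonlinear analysis ask for a zero of a monotone or accretive operator $A$. The basic method is the *proximal point algorithm (PPA)* of Martinet [14] and Rockafellar [20]:
$$x_{n+1}=J_r^Ax_n,\qquad J_r^A=(I+rA)^{-1}.$$
For a maximal monotone operator with a zero in a Hilbert space, it converges weakly. In 1991, Güler [11] showed that it need not converge strongly. Recently, Bauschke and Tung [4] showed that taking Cesàro means does not repair this.

Two remedies are in common use. Solodov and Svaiter [23] add projections onto half-spaces. Halpern [12] and, more generally, Moudafi [15] add a vanishing viscosity term to the iteration of a nonexpansive mapping $T$:
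$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\qquad \alpha_n\to0,\quad\sum_n\alpha_n=\infty,\tag{1.1}$$
where $f$ is a contraction. For resolvents and constant $f$, Aoyama and Toyoda [1] proved that these two conditions suffice in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

In 2016, Promluang, Sitthithakerngkiet and Kumam [18] treated countably many inverse strongly accretive operators $A_i$ and nonexpansive mappings $S_n$ by the scheme
$$x_{n+1}=\alpha_{n,0}f(x_n)+\sum_{i=1}^\infty\alpha_{n,i}S_nJ_{r_n}^{A_i}x_n+e_n.\tag{1.2}$$
They worked in uniformly convex, 2-uniformly smooth spaces with a weakly continuous duality mapping. Each step of (1.2) collects infinitely many resolvents at one centre.

For finite families, no centre is needed: each operator can be given to a node of a network, which averages with its neighbours. See Nedić, Ozdaglar and Parrilo [16] for projections, Fullmer and Morse [9] for paracontractions, and Tam [26] for sums of monotone operators. These works concern finite networks.

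In this paper, motivated by [16, 18], we allow a countable set $V$ of nodes and remove the viscosity term. Given a stochastic matrix $P=(p_{ij})$ and weights $\theta_j\in[0,1]$, we consider
$$x_0(i)=u,\qquad x_{n+1}(i)=\sum_{j\in V}p_{ij}\Big[(1-\theta_j)x_n(j)+\theta_jS_jJ_{r_j}^{A_j}x_n(j)\Big].\tag{1.3}$$
One node gives the PPA, and a matrix with equal rows gives the parallel averaging used in (1.2). Under the assumptions listed at the start of Section 3, the behaviour of (1.3) is governed by the type of the Markov chain $P$.

- If $P$ is *transient*, the limit need not be a solution.
- If $P$ is *positive recurrent*, all weak cluster points are solutions, but strong convergence fails for some operator on $\ell_2$. This case contains all finite networks and all matrices with equal rows.
- If $P$ is *null recurrent* and the weights satisfy the summability condition (3.1), every node converges strongly to the solution that (1.1) selects for $f\equiv u$.

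The following observation explains the result. Let $\tau$ be the time of first return to a node, and put $\alpha_n=\mathbb P(\tau>n)$. Recurrence means $\alpha_n\to0$, and null recurrence adds $\sum\alpha_n=\infty$. These are the conditions in (1.1). The distant part of the network stores $u$ and feeds it back at this rate. It also returns old iterates with delays of infinite mean, so the usual scalar recursion behind (1.1) does not apply. We replace it by a maximum principle and a last-exit decomposition.

With only one operator, (1.3) is a mean value iteration in the sense of Mann [13]. Weak convergence of such iterations was studied by Combettes and Pennanen [8]. Their continuous-time relatives are nonlinear Volterra equations; see Baillon and Clément [3]. To our knowledge, the classification above is new.

## 2 Preliminaries

Unless stated otherwise, $E$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and $C\subset E$ is nonempty, closed and convex. Examples of such spaces are Hilbert spaces and $\ell_p$, $L_p$, $W^{m,p}$ for $1<p<\infty$. The normalized duality mapping $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets.

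An operator $A\subset E\times E$ is *accretive* if $\langle a-b,J(x-y)\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. Suppose that the *range condition*
$$D(A)\subset C\subset\operatorname{ran}(I+rA)$$
holds for some $r>0$. Then $J_r^A:C\to C$ is nonexpansive and $Fix(J_r^A)=A^{-1}(0)$.

**Lemma 1.** [28] *For each $D>0$ there is a continuous strictly increasing function $\varphi$ with $\varphi(0)=0$ such that, for $\|x\|,\|y\|\le D$,*
$$\|y\|^2\ge\|x\|^2+2\langle y-x,Jx\rangle+\varphi(\|y-x\|).\tag{2.1}$$

Let $\bar y=\sum_k\beta_ky_k$ be a finite or countable convex combination of points with $\|y_k-z\|\le D$. Averaging (2.1) gives
$$\sum_k\beta_k\|y_k-z\|^2\ge\|\bar y-z\|^2+\sum_k\beta_k\varphi(\|y_k-\bar y\|).\tag{2.2}$$
Dropping $\varphi$ from (2.1) gives
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad x,y\in E.\tag{2.3}$$

**Lemma 2.** *Let $R=J_r^A$ be as above, let $S:C\to C$ be nonexpansive, and let $z\in A^{-1}(0)\cap Fix(S)$. Put $U=(1-\theta)I+\theta SR$, where $0<\theta\le1$. For $y\in C$ with $\|y-z\|\le D$,*
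$$\|y-z\|^2-\|Uy-z\|^2\ge\theta\varphi(\|y-Ry\|)+(1-\theta)\varphi(\|y-Uy\|).$$
*Moreover, $Fix(U)=A^{-1}(0)\cap Fix(S)$.*

*Proof.* Accretivity gives $\langle y-Ry,J(Ry-z)\rangle\ge0$. By (2.1),
$$\|SRy-z\|^2\le\|Ry-z\|^2\le\|y-z\|^2-\varphi(\|y-Ry\|).$$
Now apply (2.2) to the points $y$ and $SRy$. If $Uy=y$, the resulting inequality forces $Ry=y$, and then $Sy=y$. The reverse inclusion is clear. $\square$

**Lemma 3.** [7] *Let $U_j:C\to C$ be countably many nonexpansive mappings with a common fixed point. If $\beta_j>0$ and $\sum\beta_j=1$, then $W=\sum\beta_jU_j$ is nonexpansive and $Fix(W)=\bigcap Fix(U_j)$.*

**Lemma 4.** [19, 25] *Let $W:C\to C$ be nonexpansive with $F=Fix(W)\ne\emptyset$, and let $u\in C$. The solutions of $z_t=tu+(1-t)Wz_t$ converge strongly to $Q_Fu$ as $t\downarrow0$, where $Q_F$ is the unique sunny nonexpansive retraction of $C$ onto $F$.*

In a Hilbert space, $Q_F$ is the metric projection, which we denote by $\Pi_F$. The next lemma is standard; compare [22].

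**Lemma 5.** *In the setting of Lemma 4, let $\{y_n\}\subset C$ be bounded with $y_n-Wy_n\to0$. Then its weak cluster points lie in $F$, and*
$$\limsup_{n\to\infty}\langle u-Q_Fu,J(y_n-Q_Fu)\rangle\le0.$$

*Proof.* The first assertion is Browder's demiclosedness principle [6]. Since $I-W$ is accretive and $t(u-z_t)=(1-t)(z_t-Wz_t)$,
$$\langle u-z_t,J(y_n-z_t)\rangle\le\frac{1-t}{t}\|y_n-Wy_n\|\,\|y_n-z_t\|.$$
For fixed $t$, the right side tends to $0$. As $t\downarrow0$, the left side tends to $\langle u-Q_Fu,J(y_n-Q_Fu)\rangle$ uniformly in $n$, by Lemma 4 and the continuity property of $J$. $\square$

A *network* is an irreducible stochastic matrix $P=(p_{ij})$ on a finite or countable set $V$. We write $P^n=(p_{ij}^{(n)})$ and $(Pv)(i)=\sum_jp_{ij}v(j)$. Let $\{X_t\}$ be the associated Markov chain, with $X_0=i$ under $\mathbb P_i$, and put $\tau_j=\inf\{t\ge1:X_t=j\}$.

The network is *recurrent* if $\mathbb P_j(\tau_j<\infty)=1$, and *transient* otherwise. A recurrent network is *positive recurrent* if $\mathbb E_j\tau_j<\infty$, and *null recurrent* otherwise. These properties do not depend on $j$.

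**Lemma 6.** [27] *Let $P$ be a network.*

- (i) *If $P$ is transient, each node is almost surely visited finitely often.*
- (ii) *If $P$ is recurrent, each node is almost surely visited infinitely often, $\sum_np_{jj}^{(n)}=\infty$, and every bounded function $v$ with $v\le Pv$ is constant.*
- (iii) *If $P$ is null recurrent, then $p_{ij}^{(n)}\to0$ for all $i,j$.*
- (iv) *If $P$ is positive recurrent, there is a probability vector $\mu>0$ with $\mu P=\mu$, and the frequency of visits to $j$ tends to $\mu_j$ almost surely.*

Fix weights $\theta_j\in[0,1]$ and a node $o$ with $\theta_o>0$. Given the path of the chain, *mark* each time $t\ge1$ independently with probability $\theta_{X_t}$. Let $\sigma$ be the first marked time, and put
$$h_n(i)=\mathbb P_i(\sigma>n),\qquad q_j=\mathbb P_j(\tau_o<\tau_j)\quad(j\ne o).$$
Irreducibility gives $q_j>0$.

**Lemma 7.** *For all $i\in V$, $j\ne o$ and $n\ge0$,*
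$$H_n:=\sum_{m=0}^np_{ij}^{(n-m)}h_m(j)\le\frac1{\theta_oq_j}.$$

*Proof.* Put $a_t=\mathbb P_j(\tau_j=t,\ \sigma>t)$. With probability $\theta_oq_j$, the chain reaches $o$ before returning to $j$ and its first visit to $o$ is marked. Hence $\sum_ta_t\le1-\theta_oq_j$. By the Markov property,
$$h_m(j)\le\mathbb P_j(\tau_j>m)+\sum_{t=1}^ma_th_{m-t}(j).$$
The product $p_{ij}^{(n-m)}\mathbb P_j(\tau_j>m)$ is the probability that the last visit to $j$ in $[0,n]$ occurs at time $n-m$. These products therefore have sum at most $1$. It follows that $H_n\le1+\sum_{t=1}^na_tH_{n-t}$, and the claim follows by induction. $\square$

## 3 Main Result

Fix a network $P$ and weights $\theta_j\in[0,1]$ with $\theta_o>0$. Call a node $j$ *active* if $\theta_j>0$. *Admissible data* consist of $E$ and $C$ as in Section 2, a point $u\in C$, and operators at the active nodes such that:

- (a) $A_j$ is accretive, $r_j>0$, and $D(A_j)\subset C\subset\operatorname{ran}(I+r_jA_j)$;
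- (b) $S_j:C\to C$ is nonexpansive, and $S_j=I$ whenever $\theta_j=1$;
- (c) $F:=\bigcap_{j\text{ active}}\big(A_j^{-1}(0)\cap Fix(S_j)\big)\ne\emptyset$.

Put $T_j=S_jJ_{r_j}^{A_j}$ at active nodes and $T_j=I$ elsewhere, and let $U_j=(1-\theta_j)I+\theta_jT_j$. Then (1.3) reads $x_{n+1}(i)=\sum_jp_{ij}U_jx_n(j)$.

**Theorem 1.** *Let $\{x_n\}$ be generated by (1.3) from admissible data.*

- (i) *If $P$ is recurrent, then for every node $i$ and every active node $j$,*
$$x_n(i)-J_{r_j}^{A_j}x_n(i)\to0,\qquad x_n(i)-S_jx_n(i)\to0,$$
*and all weak cluster points of $\{x_n(i)\}$ lie in $F$.*
- (ii) *If $P$ is null recurrent and*
$$\sum_{j\ne o}\frac{\theta_j}{q_j}<\infty,\tag{3.1}$$
*then $\{x_n(i)\}$ converges strongly to $Q_Fu$ for every $i\in V$.*

*Proof.* Assume that $P$ is recurrent. Choose $W=\sum_j\beta_jU_j$ as in Lemma 3. By Lemmas 2 and 3, $Fix(W)=F$, so $z=Q_Fu$ is defined. Fix $D>\|u-z\|$.

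**Step 1.** We establish a dissipation estimate. By induction, $x_n(i)\in C$ and $\|x_n(i)-z\|\le D$. Put
$$d_n(i)=\|x_n(i)-z\|^2,\qquad g_n=Pd_{n-1}-d_n\quad(n\ge1).$$
Let $c_j=1-\theta_j$ if $\theta_j<1$, and $c_j=1$ otherwise. By (2.2), Lemma 2 and (b),
$$g_n(i)\ge\sum_jp_{ij}\Big[c_j\varphi\big(\|x_{n-1}(j)-U_jx_{n-1}(j)\|\big)+\varphi\big(\|U_jx_{n-1}(j)-x_n(i)\|\big)\Big]\ge0.$$
Thus, if $p_{ij}>0$ and $\varepsilon>0$, there is $\delta>0$, independent of $n$, such that
$$g_n(i)<\delta\ \Longrightarrow\ \|x_{n-1}(j)-U_jx_{n-1}(j)\|+\|x_n(i)-x_{n-1}(j)\|<\varepsilon.\tag{3.2}$$
Telescoping also gives
$$\sum_{t=0}^{n-1}(P^tg_{n-t})(o)=(P^nd_0)(o)-d_n(o)\le D^2.\tag{3.3}$$

**Step 2.** Choose a closed path $o=i_0,i_1,\dots,i_\ell=o$ of positive probability, with $\ell\ge1$. We show that
$$\Delta_n(i):=\|x_{n+\ell}(i)-x_n(i)\|\to0\qquad\text{for all }i.$$
Nonexpansiveness gives $\Delta_{n+1}\le P\Delta_n$. By the reverse Fatou lemma, the bounded function $L(i)=\limsup_n\Delta_n(i)$ satisfies $L\le PL$. By Lemma 6, it is a constant $L$.

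Suppose that $L>0$, and choose $n_k\to\infty$ with $\Delta_{n_k}(o)\to L$. For fixed $t$ and large $k$,
$$\Delta_{n_k}(o)\le p_{oo}^{(t)}\Delta_{n_k-t}(o)+\sum_{j\ne o}p_{oj}^{(t)}\Delta_{n_k-t}(j).$$
The last sum has upper limit at most $(1-p_{oo}^{(t)})L$. Hence
$$\Delta_{n_k-t}(o)\to L\qquad\text{whenever }p_{oo}^{(t)}>0.\tag{3.4}$$

Put $G_m=\sum_{s=0}^{\ell-1}(P^sg_{m+\ell-s})(o)$. If $G_m$ is small, then so is each $g_{m+\ell-s}(i_s)$. Applying (3.2) along the closed path, we find $\delta>0$ such that
$$\Delta_m(o)\ge L/2\ \Longrightarrow\ G_m\ge\delta.$$
On the other hand, (3.3) at time $n+\ell$ gives
$$\sum_{t=0}^np_{oo}^{(t)}G_{n-t}\le\sum_{s=0}^{\ell-1}\sum_{t=0}^n(P^{t+s}g_{n+\ell-t-s})(o)\le\ell D^2.$$
Take $n=n_k$ and use (3.4). We obtain $\delta\sum_{t\le t_0}p_{oo}^{(t)}\le\ell D^2$ for every $t_0$, which contradicts recurrence. Thus $L=0$.

**Step 3.** We prove (i). Put $v_n=d_n+\dots+d_{n+\ell-1}$. Then
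$$Pv_n-v_{n+1}=g_{n+1}+\dots+g_{n+\ell}\ge0,$$
and $v_{n+1}-v_n=d_{n+\ell}-d_n\to0$ pointwise by Step 2. Every subsequence of $\{v_n\}$ has a further subsequence converging pointwise to a bounded function $v$. By dominated convergence $v\le Pv$, so $v$ is constant, and $g_{n+1}\to0$ along that subsequence. Therefore $g_n(i)\to0$ for all $i$.

By (3.2), $x_n(j)-U_jx_n(j)\to0$ for all $j$, and
$$x_n(i)-x_{n-t}(j)\to0\qquad\text{whenever }p_{ij}^{(t)}>0.\tag{3.5}$$
Irreducibility and nonexpansiveness now give $x_n(i)-U_jx_n(i)\to0$ for all $i,j$. For active $j$, this means $x_n(i)-T_jx_n(i)\to0$, and Lemma 2 gives $x_n(i)-J_{r_j}^{A_j}x_n(i)\to0$. Together these imply $x_n(i)-S_jx_n(i)\to0$.

Finally, $x_n(i)-Wx_n(i)\to0$ by dominated convergence. Lemma 5 completes the proof of (i), and also gives
$$\limsup_{n\to\infty}b_n(i)\le0,\qquad b_n(i):=\langle u-z,J(x_n(i)-z)\rangle.\tag{3.6}$$

**Step 4.** Let $\lambda_n$ be the last marked time in $[1,n]$, with $\lambda_n=0$ if there is none. We show that
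$$d_n(i)\le2B_n(i),\qquad B_n(i):=\mathbb E_i\,b_{n-\lambda_n}(X_{\lambda_n}).\tag{3.7}$$
Put $k_t(i,j)=\mathbb P_i(\sigma=t,\ X_t=j)$. Repeatedly substituting (1.3) into the terms with coefficient $1-\theta_j$, we get
$$x_n(i)=\sum_{t=1}^n\sum_jk_t(i,j)\,T_jx_{n-t}(j)+h_n(i)\,u.\tag{3.8}$$
The coefficients have sum $1$. By (2.3), convexity of $\|\cdot\|^2$ and nonexpansiveness,
$$d_n(i)\le\sum_{t=1}^n\sum_jk_t(i,j)\,d_{n-t}(j)+2h_n(i)b_n(i).$$
The Markov property at time $\sigma$ gives
$$B_n(i)=\sum_{t=1}^n\sum_jk_t(i,j)\,B_{n-t}(j)+h_n(i)b_n(i).$$
Both relations hold for all $n\ge0$, so (3.7) follows by induction.

**Step 5.** We prove (ii). For $0\le m<n$,
$$\mathbb P_i(\lambda_n=n-m,\ X_{\lambda_n}=j)=p_{ij}^{(n-m)}\theta_jh_m(j).$$
Let $\varepsilon>0$. By Lemma 7 and (3.1), there is a finite set $K\ni o$ such that, for all $n$,
$$\mathbb P_i(\lambda_n\ge1,\ X_{\lambda_n}\notin K)\le\sum_{j\notin K}\frac{\theta_j}{\theta_oq_j}<\varepsilon.$$
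By (3.6), there is $M$ such that $b_m(j)\le\varepsilon$ for all $m\ge M$ and $j\in K$. Since $|b_m(j)|\le D^2$ always, (3.7) gives, for $n>M$,
$$d_n(i)\le2\varepsilon+2D^2\Big(\varepsilon+h_n(i)+\sum_{m<M}\sum_{j\in K}p_{ij}^{(n-m)}\Big).$$
Here $h_n(i)\to0$, because $o$ is visited infinitely often and $\theta_o>0$. The finite double sum tends to $0$ by null recurrence. As $\varepsilon$ was arbitrary, $x_n(i)\to z$. $\square$

**Remark 1.** Condition (3.1) holds whenever finitely many nodes are active. On every network it also holds for some weights that are all positive, so Theorem 1 covers arbitrary countable families. No condition is imposed on the step sizes $r_j$ beyond (a).

Next, we show that no other type of network has property (ii). This does not require (3.1).

**Theorem 2.** *Let $P$ be a network, and let the weights be arbitrary with $\theta_o>0$. Take $C=E$, $S_j=I$ and $r_j=1$ for all $j$, and $A_j=0$ for $j\ne o$.*

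- (i) *If $P$ is transient, $E=\mathbb R$, $A_o=I$ and $u=1$, then every $\{x_n(i)\}$ converges to a point outside $F$.*
- (ii) *If $P$ is positive recurrent, there are a maximal monotone operator $A_o$ on $\ell_2$ with $0\in A_o0$ and a point $u$ such that no $\{x_n(i)\}$ converges strongly.*

*Proof.* Let $\nu_n$ be the number of marked visits to $o$ in $[1,n]$. In case (i), $F=\{0\}$ and $x_n(i)=\mathbb E_i2^{-\nu_n}$. This decreases to a positive limit, since $\sup_n\nu_n<\infty$ almost surely.

For (ii) we use slower and slower rotations in successive coordinate planes, an idea that goes back to the examples in [2, 11].

**Step 1.** We define the operator. Let $\{\mathbf e_m\}$ be the unit vector basis of $\ell_2$, let $K$ be the nonnegative cone, and let $N_K$ be its normal cone operator. For numbers $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$, to be chosen below, put
$$Bx=\sum_{k=1}^\infty\varepsilon_k\big(\langle x,\mathbf e_{k+1}\rangle\mathbf e_k-\langle x,\mathbf e_k\rangle\mathbf e_{k+1}\big).$$
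Let $B_m$ be the sum of the first $m$ terms. These operators are bounded and skew-symmetric. Hence $A_o=B+N_K$ and $B_m+N_K$ are maximal monotone, and $0$ is a zero of each. Denote their resolvents by $R$ and $R_m$. Since $Ry=R_m\big(y-(B-B_m)Ry\big)$,
$$\|Ry-R_my\|\le2\varepsilon_{m+1}\|y\|.\tag{3.9}$$

Identify $v=a\mathbf e_m+b\mathbf e_{m+1}$ with $a+\mathrm ib\in\mathbb C$. Then $B_mv=-\mathrm i\varepsilon_mv+\varepsilon_{m-1}a\mathbf e_{m-1}$, where the last term is absent for $m=1$. If $a,b\ge0$, the negative of that term belongs to $N_K(v)$. Consequently, for $y$ in this plane and $\zeta=(1-\mathrm i\varepsilon_m)^{-1}$,
$$R_my=\zeta y\quad\text{whenever }\zeta y\text{ lies in the closed first quadrant}.\tag{3.10}$$

Let $\mathcal W$ and $\mathcal W_m$ denote one step of (1.3) with resolvents $R$ and $R_m$, respectively. They act on functions from $V$ into the unit ball. With $\mu$ as in Lemma 6, both are nonexpansive for the metric
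$$\varrho(x,y)=\sum_j\mu_j\|x(j)-y(j)\|,$$
because $\mu P=\mu$. We identify vectors with constant functions.

**Step 2.** Let $0<\eta<1$ and $\kappa=\mu_o\theta_o$. We show that, if $\varepsilon=\varepsilon_m$ is small enough and $N=\lfloor(\pi/2-\eta)/(\kappa\varepsilon)\rfloor$, then
$$\varrho(\mathcal W_m^N\mathbf e_m,\mathbf e_{m+1})\le2\eta.\tag{3.11}$$
First replace $R_m$ by multiplication by $\zeta$. The iterates starting from $\mathbf e_m$ are then $y_n(j)=\mathbb E_j\zeta^{\nu_n}$. Since $|\zeta|\le1$ and $|\zeta-e^{\mathrm i\varepsilon}|\le2\varepsilon^2$,
$$|y_n(j)-e^{\mathrm i\kappa\varepsilon n}|\le2n\varepsilon^2+\varepsilon\,\mathbb E_j|\nu_n-\kappa n|.$$
Lemma 6, the law of large numbers for the marks and bounded convergence give $\mathbb E_j|\nu_n-\kappa n|=o(n)$. Hence, for each $j$,
$$\max_{n\le N}|y_n(j)-e^{\mathrm i\kappa\varepsilon n}|\to0\qquad(\varepsilon\to0).\tag{3.12}$$

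We check that, for small $\varepsilon$, the point $\zeta y_n(o)=\mathbb E_o\zeta^{\nu_n+1}$ lies in the closed first quadrant for all $n\le N$. Its real part is positive by (3.12), since $\cos(\kappa\varepsilon n)\ge\sin\eta$. If $(n+1)\varepsilon\le2$, every value of $\zeta^{\nu_n+1}$ has argument in $[0,2]$, so the imaginary part is nonnegative. Otherwise $\sin(\kappa\varepsilon n)\ge\sin\kappa$, and (3.12) applies again.

By (3.10) and induction, $\mathcal W_m^n\mathbf e_m=y_n$ for $n\le N$. By (3.12) and dominated convergence,
$$\varrho(y_N,\mathbf e_{m+1})\to|e^{\mathrm i(\pi/2-\eta)}-\mathrm i|\le\eta\qquad(\varepsilon\to0).$$
This proves (3.11).

**Step 3.** We join the rotations. Put $\eta_m=2^{-m-3}$. Choose the $\varepsilon_m$ successively so that (3.11) holds with $\eta=\eta_m$ and $N=N_m\ge1$, and so that $2N_m\varepsilon_{m+1}\le\eta_m$. By (3.9) and nonexpansiveness,
$$\varrho(\mathcal W^{N_m}\mathbf e_m,\mathbf e_{m+1})\le3\eta_m.$$
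Take $u=\mathbf e_1$. Then, for every $m$,
$$\varrho(x_{N_1+\dots+N_m},\mathbf e_{m+1})\le3\sum_k\eta_k=\frac38.$$
Since $\sqrt2>3/4$, the sequence $\{x_n\}$ is not $\varrho$-Cauchy. If one node converged strongly, then all nodes would by (3.5), and $\{x_n\}$ would be $\varrho$-Cauchy by dominated convergence. $\square$

Theorems 1 and 2 give the announced characterization.

**Corollary 1.** *Let $P$ be a network, and let the weights satisfy $\theta_o>0$ and (3.1). The following are equivalent:*

- (i) *$P$ is null recurrent;*
- (ii) *for all admissible data, every node converges strongly to $Q_Fu$;*
- (iii) *for all admissible data in Hilbert spaces, some node converges strongly to a point of $F$.*

**Remark 2.** If $P$ is positive recurrent and aperiodic, and $E$ satisfies Opial's condition, then all nodes converge weakly to one point of $F$. Indeed, (3.5) and aperiodicity give $x_n(i)-x_n(j)\to0$. For each $y\in F$, the sum $\sum_j\mu_j\|x_n(j)-y\|$ is nonincreasing, so $\|x_n(i)-y\|$ converges. Theorem 1(i) and Opial's condition now show that the weak cluster point is unique.

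On lattices, condition (3.1) gives the exact power threshold.

**Corollary 2.** *Let $P$ be the simple random walk on $\mathbb Z^d$, and let $\theta_j=\frac12(1+|j|)^{-a}$ with $a\ge0$. Every node converges strongly to a point of $F$ for all admissible data if and only if $d\le2$ and $a>2$.*

*Proof.* Take $o=0$. The walk is transient for $d\ge3$ and null recurrent for $d\le2$. Moreover, $1/q_j=2|j|$ for $d=1$, and $1/q_j=O(\log(1+|j|))$ for $d=2$; see [24]. Theorems 1 and 2 therefore settle all cases except $d\le2$, $a\le2$.

In that case we construct a divergent example in $E=\mathbb R^2$. Put
$$u=(0,2),\qquad F=\{(\xi,0):\xi\ge0\},\qquad H=\{(\xi,\eta):\eta\le\xi\}\supset F,$$
and $\theta_j'=\frac12(1+|j|)^{-2}\le\theta_j$. Let $\Lambda\subset\mathbb Z^d\setminus\{0\}$ and $S_j=I$. As resolvents, take $\Pi_F$ at $0$, the mapping $I+(\theta_j'/\theta_j)(\Pi_H-I)$ at $j\in\Lambda$, and $I$ elsewhere. These mappings are firmly nonexpansive, so they are resolvents of maximal monotone operators. Their common fixed point set is $F$.

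The resulting iteration is (1.3) with the mappings $\Pi_F,\Pi_H$ and the weights $\theta'_j$ restricted to $\Lambda\cup\{0\}$. We use these weights for the marks. If $\Lambda$ is finite, Theorem 1 gives $x_n(0)\to\Pi_Fu=(0,0)$.

Now suppose that $\Lambda$ contains $\Lambda_n=\{j:7\sqrt n\le|j|\le8\sqrt n\}$, and let $j\in\Lambda_n$. By Doob's inequality, the walk moves a distance $\frac72\sqrt n$ from $j$ within $n$ steps with probability at most $4/49$. Until it does, each time is marked with probability at most $2/(49n)$. Hence $\mathbb P_j(\sigma\le n)\le6/49$. All points in (3.8) have norm at most $2$, so
$$\|x_m(j)-u\|\le24/49<1/2,\qquad m\le n,\quad j\in\Lambda_n.$$
Neither projection decreases the first coordinate. Within distance $1/2$ of $u$, the mapping $\Pi_H$ increases it by at least $1/2$. Thus the first coordinate $\xi_n$ of $x_n(0)$ satisfies
$$\xi_n\ge\frac12\sum_{t=1}^n\sum_{j\in\Lambda_n}p_{0j}^{(t)}\theta'_j\ge\frac1{4(1+8\sqrt n)^2}\sum_{n/2\le t\le n}\mathbb P_0(X_t\in\Lambda_n).$$
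By the central limit theorem, the right side is at least some $c>0$ for all large $n$.

Finally, $x_m(0)$ depends only on $\Lambda\cap\{|j|\le m\}$. Choose large integers $n_1<m_1<n_2<\cdots$ successively, so that $\xi_{m_k}<c/2$ for the finite set $\Lambda_{n_1}\cup\dots\cup\Lambda_{n_k}$, and so that $7\sqrt{n_{k+1}}>m_k$. For $\Lambda=\bigcup_k\Lambda_{n_k}$ we get $\xi_{n_k}\ge c$ and $\xi_{m_k}<c/2$ for all $k$. So $\{x_n(0)\}$ diverges. $\square$

The limit is stable under summable errors, and the nodes may start at different points.

**Corollary 3.** *Assume the hypotheses of Theorem 1(ii). Let $y_0:V\to C$ be bounded, with $\delta_t:=\sup_j\|(P^ty_0)(j)-u\|\to0$. Let*
$$y_{n+1}(i)=\sum_jp_{ij}\big[U_jy_n(j)+\theta_je_n(j)\big],$$
*where $T_jy_n(j)+e_n(j)\in C$, $\|e_n(j)\|\le\varepsilon_n$ and $\sum\varepsilon_n<\infty$. Then $y_n(i)\to Q_Fu$ strongly for all $i$.*

*Proof.* The iterates are uniformly bounded, so $\|y_{n+1}-Py_n\|\le M\,P\theta$ pointwise for some constant $M$. Hence $\|y_t-u\|\le\delta_t+M\sum_{s=1}^tP^s\theta$. Comparing with the sequence $\{x_n\}$ of (1.3), we get
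$$\|y_{t+n}(i)-x_n(i)\|\le\delta_t+M\sum_{s=1}^t(P^{n+s}\theta)(i)+\sum_{k\ge t}\varepsilon_k.$$
By (3.1), $\sum_j\theta_j<\infty$, so null recurrence gives $(P^n\theta)(i)\to0$. Let $n\to\infty$ and then $t\to\infty$. $\square$

For example, take the simple random walk on $\mathbb Z$ or $\mathbb Z^2$, and starting points that are periodic with odd periods. Then $u$ is their mean. In a Hilbert space, all nodes therefore find the solution nearest to that mean.

With one active node we obtain the following form of the PPA.

**Corollary 4.** *Let $w_t\ge0$, $\sum_{t\ge1}w_t=1$ and $\alpha_n=\sum_{t>n}w_t$. Let $A$ be accretive with a zero and satisfy the range condition, and put $T=J_r^A$. For $u\in C$, define*
$$x_n=\sum_{t=1}^nw_tTx_{n-t}+\alpha_nu,\qquad n\ge0.\tag{3.13}$$
*If $\sum tw_t=\infty$, then $x_n\to Q_{A^{-1}(0)}u$ strongly. If $\sum tw_t<\infty$, strong convergence fails for some such $A$ and $u$ in $\ell_2$.*

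*Proof.* On $V=\{j\ge0:\alpha_j>0\}$, put $p_{0j}=w_{j+1}$, and $p_{j,j-1}=1$ for $j\ge1$. Let $\theta_0=1$ and $\theta_j=0$ otherwise. We call this network the *delay line*. Its return time to $0$ has law $\{w_t\}$, and (3.8) at node $0$ is (3.13). Apply Theorems 1 and 2. $\square$

A suitable delay line also speeds up the algorithm. The proof below uses the method of recursive transport bounds; see [5].

**Theorem 3.** *Let $C$ be a closed convex subset of an arbitrary Banach space, and let $T:C\to C$ be nonexpansive with a fixed point $z$. For $w_t=\frac1{t(t+1)}$, the sequence (3.13) satisfies*
$$\|x_n-Tx_n\|\le\frac{48\log^2(n+1)+4}{n+1}\,\|u-z\|,\qquad n\ge1.$$

*Proof.* Put $D=\|u-z\|$. Let $y_k=Tx_{k-1}$ for $k\ge1$, and $y_k=u$ for $k\le0$. Then $\|y_k-z\|\le D$ and $x_{n-1}=\sum_{t\ge1}w_ty_{n-t}$ for $n\ge1$. Note that
$$\alpha_h=\frac1{h+1},\qquad m_h:=\sum_{t\le h}tw_t\le\log(h+1).$$
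Fix $N\ge2$, and put $L=12\log N$ and $\psi(a)=a/(1+a)$. We prove by induction on $n$ that
$$\|y_n-y_{n-h}\|\le4D\,\psi(Lh/n),\qquad1\le n\le N,\quad h\ge1.\tag{3.14}$$
Put $a=Lh/n$. If $a\ge1$, which includes the case $n=1$, the bound is trivial. So let $a<1$, and hence $h<n/2$. Cancelling common terms gives
$$x_{n-1}-x_{n-h-1}=\sum_{t=1}^h\sum_{s\ge1}\omega_{ts}\,(y_{n-t}-y_{n-h-s}),\qquad\omega_{ts}=\frac{w_t(w_s-w_{s+h})}{1-\alpha_h}.$$
These coefficients are nonnegative and have sum $1-\alpha_h\ge1/2$. Also,
$$\sum_{s\ge1}s(w_s-w_{s+h})=\sum_{k\ge0}(\alpha_k-\alpha_{k+h})=\sum_{k<h}\alpha_k=m_h+h\alpha_h\le h.$$
The new gap $h'=h-t+s\ge1$ therefore satisfies
$$\sum\omega_{ts}h'=h,\qquad\sum\omega_{ts}\,t\,h'\le3hm_h.$$
Put $a'=Lh'/(n-t)$. Since $1/(n-t)\le1/n+2t/n^2$ and $m_h\le\log N$,
$$\sum\omega_{ts}a'\le a+\frac{6m_h}{Lh}a^2\le a+\alpha_ha^2.$$
By concavity, $\psi(a')\le(a^2+a')/(1+a)^2$. Hence
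$$\sum\omega_{ts}\psi(a')\le\frac{(1-\alpha_h)a^2+a+\alpha_ha^2}{(1+a)^2}=\psi(a).$$
As $\|y_n-y_{n-h}\|\le\|x_{n-1}-x_{n-h-1}\|$, the induction hypothesis now gives (3.14).

Finally, for a given $n\ge1$, take $N=n+1$. Then
$$\|x_n-Tx_n\|\le\sum_tw_t\|y_N-y_{N-t}\|\le4D\Big(\frac{Lm_{N-1}}N+\alpha_{N-1}\Big)\le\frac{4D(12\log^2N+1)}N.\qquad\square$$

**Remark 3.** These results compare with earlier work as follows.

- (a) Theorem 1 solves the common solution problem of [18] without inverse strong accretivity, 2-uniform smoothness, a weakly continuous duality mapping, or convergence of the nonexpansive mappings. Its limit corresponds to a constant $f$ in (1.2). General contractions are not treated.
- (b) Theorem 2 extends the failure of strong convergence found in [11] from one node to every positive recurrent network, for general maximal monotone operators. In particular, the conclusion of Theorem 1(ii) cannot hold on any finite network, so it requires infinitely many nodes or unbounded memory.
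- (c) The worst-case residual of the PPA in Hilbert space has order $n^{-1/2}$ [10]. Halpern's method, with time-dependent coefficients, attains the optimal order $1/n$ [17, 21]. Theorem 3 comes within a factor $\log^2n$ of this with a fixed network.
- (d) We do not claim that (3.1) is necessary on every network. Corollary 2 shows that it cannot be omitted.

## 4 Numerical examples

The following example can be computed exactly and shows how the network affects both the limit and the speed.

**Example 1.** Let $E=C=\mathbb R$ and $u=1$. Let $o$ be the only active node, with $\theta_o=1$ and $A_o=N_{\{0\}}$. The resolvent is identically zero and $F=\{0\}$. By (3.8),
$$x_n(o)=\mathbb P_o(\tau_o>n).$$
Table 1 gives these values, rounded to four decimals, for the delay line of Theorem 3 and for simple random walks. The lattice values come from counting first-return paths, and their asymptotics are classical [24].

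**Table 1.** The values of $x_n(o)$ in Example 1.

| $n$ | delay line | $\mathbb Z$ | $\mathbb Z^2$ | $\mathbb Z^3$ |
|---|---|---|---|---|
| 2 | 0.3333 | 0.5000 | 0.7500 | 0.8333 |
| 4 | 0.2000 | 0.3750 | 0.6719 | 0.7917 |
| 6 | 0.1429 | 0.3125 | 0.6289 | 0.7703 |
| 8 | 0.1111 | 0.2734 | 0.6003 | 0.7568 |
| $n\to\infty$ | $\sim1/n$ | $\sim\sqrt{2/(\pi n)}$ | $\sim\pi/\log n$ | $\to0.6595$ |

The first three networks are null recurrent and reach the solution, although on $\mathbb Z^2$ the speed is only logarithmic. On the transient lattice $\mathbb Z^3$, the iterates converge to the escape probability of the walk, which is not a solution.
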